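# Parallel Generalized Shortest Paths with Polynomially Many Processors and Slightly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, each arc has a cost and a multiplier that scales the flow crossing it. Oldham and Pratt solved the all-sources generalized shortest paths problem in $O(\log^4 n)$ time with $n^{O(\log n)}$ processors. We give a deterministic algorithm with polynomially many processors that finds paths exactly optimal after each cost $c(a)$ is raised by at most $\epsilon|c(a)|$. It takes $O(\log n\log(n/\epsilon))$ time on a CREW PRAM with unit-cost arithmetic. Costs may have either sign, multipliers are not altered, and neither bound depends on their magnitudes. When costs and multipliers carry independent relative noise of density at most $\phi$, we solve the given instance exactly in expected $O(\log n\log(n\phi))$ time, still with polynomially many processors.

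## 1 Introduction

An arc of a generalized network turns each unit of entering flow into $\mu(a)$ units of exiting flow. Such arcs describe exchange rates, spoilage, and discounting. The generalized shortest paths problem asks for the cheapest way to dispose of one unit of flow placed at a source. Its all-sources version (ASGSP) includes deterministic Markov decision processes in which every action has its own discount factor.

Ordinary shortest paths are easily found in parallel because one number summarizes all paths between two vertices. With multipliers, the best path depends on the cost still to be paid at its end. The summary is then a lower envelope of lines, and it can have $n^{\Theta(\log n)}$ pieces [FHS14]. Any algorithm that stores exact envelopes therefore needs superpolynomial work.

**Previous Work** Write $n$ and $m$ for the numbers of vertices and arcs. Oldham and Pratt [OP99, Theorem 4] square a matrix of envelopes to solve the ASGSP in $O(\log^4 n)$ time with $n^{O(\log n)}$ processors. Lueker, Megiddo, and Ramachandran [LMR90] had obtained similar bounds for the dual, a system with two variables per inequality. Cohen and Megiddo [CM94] need only polynomially many processors, but their time is $\tilde O(n)$. Later work improved the sequential bounds [Kar22]. The case of a single discount factor is in NC [PT87]. We know of no earlier polylogarithmic-time algorithm with polynomially many processors that even approximates the optimum for arbitrary multipliers.

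Makarychev and Makarychev [MM20] call an algorithm *certified* if its output is optimal for a slightly perturbed input. Such an algorithm is exact on instances that are stable in the sense of Bilu and Linial [BL12]. Smoothed analysis [ST04] considers random perturbations instead. It has recently given sequential polynomial-time algorithms for deterministic two-player games with a single discount factor [LS24, LS26, ACL26].

**Our Contribution** We give a certified algorithm for the ASGSP with polynomially many processors. In the table, $\gamma>0$ is any constant.

| algorithm | output is optimal for | time | processors |
|---|---|---|---|
| [OP99] | the given instance | $O(\log^4n)$ | $n^{O(\log n)}$ |
| [CM94] | the given instance | $\tilde O(n)$ | polynomial |
| Theorem 10 | costs within relative $\epsilon$ of those given | $O(\log n\log(n/\epsilon))$ | $O(m^2n^{1+\gamma})$ |
| Theorem 14 | the given instance, if drawn with noise density $\le\phi$ | expected $O(\log n\log(n\phi))$ | $O(m^2n^{1+\gamma})$ |

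For $\epsilon=1/\mathrm{poly}(n)$ the time is $O(\log^2n)$. Within the time bound of [OP99], we can take $\epsilon=2^{-\lg^3n}$ without adding processors. For nonnegative costs, the output is a $(1+\epsilon)$-approximation for every source. We do not show that the exact problem is in NC in the worst case.

Several ingredients have antecedents. Rounding one criterion of a path while keeping another exact goes back to Hansen [Han80]. Dadush, Koh, Natura, Olver, and Végh [DKN+24] cut generalized paths at bottleneck arcs and patch in segments of extreme multiplier, in order to analyze an interior point method. We use a related idea to square envelopes with costs of both signs. Re-solving on reduced costs is iterative refinement [GSW16], and Rozhoň et al. [RHM+23] turn approximate distances into potentials for ordinary shortest paths. Our probabilistic arguments fix all variables but one, as in [BV06], and use a counting lemma of Goemans (see [Rad98]).

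**Outline of the Paper** Section 2 defines the problem and its dual. Section 3 shows how to square envelopes while keeping them small. Section 4 turns these envelopes into a certified algorithm. Section 5 derives exact algorithms for stable and for random instances.

## 2 Generalized Shortest Paths Problems

An instance consists of

- a directed graph $G=(V,A)$, with loops allowed and $2\le n\le m\le n^2$,
- multipliers $\mu:A\to\mathbf R_{>0}$, and
- costs $c:A\to\mathbf R$.

For a source $s$, we minimize $\sum_a c(a)f(a)$ over flows $f\ge0$ satisfying
$$\sum_{a\text{ leaving }v}f(a)-\sum_{a\text{ entering }v}\mu(a)f(a)=\begin{cases}1&v=s,\\0&v\ne s.\end{cases}$$
The ASGSP asks for an optimal flow for each $s$. The instance is *solvable* if all $n$ optima exist. As in [OP99], each arithmetic operation or comparison takes unit time. In formulas, $u$ and $v$ denote the tail and head of the arc $a$. Vectors are compared coordinatewise.

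The multiplier $\mu(P)$ of a walk is the product of its arcs' multipliers. Its cost $c(P)$ is the cost of sending one unit into it. Thus $P$ maps a *future cost* $x$ at its end to $c(P)+\mu(P)x$, and concatenating walks composes these maps. A cycle is *lossy* if its multiplier is less than one.

A *policy* $\sigma$ selects one arc leaving each vertex so that every selected cycle is lossy. Following it from a source gives an *augmented path*, a path ending in a lossy cycle, and this carries a feasible flow. The costs of these $n$ flows form the policy's *value* $x^\sigma(c)$. The value is the unique solution of $x_u=c(a)+\mu(a)x_v$ on the selected arcs. A vector $y$ is *$c$-feasible* if
$$y_u\le c(a)+\mu(a)y_v\qquad\text{for all }a\in A.$$

**Lemma 1** (standard) *An instance is solvable if and only if it has a policy and a $c$-feasible vector. In that case some policy is optimal for all sources. Its value $x(c)$ is both the least value of a policy and the greatest $c$-feasible vector.*

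**Proof:** The $c$-feasible vectors are the dual solutions of each of the $n$ programs. This proves sufficiency and shows that every such vector is at most every value. If the instance is solvable, so is the program with unit supply at every vertex. An optimal basic solution of that program uses at most $n$ arcs, hence exactly one leaving each vertex. Conservation makes its cycles lossy, and complementary slackness makes its value feasible. □

We use the following consequences freely. A policy is optimal exactly when its value is feasible. Raising costs preserves solvability, and $x(c)$ is monotone and positively homogeneous in $c$. Passing to the *reduced costs* $c(a)+\mu(a)y_v-y_u$ subtracts $y$ from all values and all feasible vectors. We write
$$w=|c|,\qquad c_\lambda=c+\lambda w .$$

We also need a criterion for Bellman-Ford to converge. Attach increasing linear functions $g_a$ to some of the arcs, and let $g_P$ be their composition along a walk $P$. Given a vector $\beta$, put
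$$h^0=\beta,\qquad h^{i+1}_u=\min\Big(\beta_u,\ \min_{a=(u,v)}g_a(h^i_v)\Big).$$
We call $h^{n-1}$ the *closure* of $\beta$.

**Lemma 2** *Suppose $y\le\beta$ and $y_u\le g_a(y_v)$ on these arcs. Suppose also that $g_C(t)\ge t$ for every closed walk $C$ of these arcs at a vertex $v$ and every $t\in[y_v,\beta_v]$. Then $y\le h^{n-1}=h^n$.*

**Proof:** The number $h^i_u$ is the least value of $g_P(\beta_{\mathrm{end}(P)})$ over walks from $u$ with at most $i$ arcs. In particular $h^i\ge y$. Take a walk attaining $h^n_u$ with as few arcs as possible. A suffix starting at $v$ has value at least $y_v$. Its value is at most $\beta_v$, since otherwise stopping at $v$ would be better. Deleting a closed subwalk therefore cannot increase the value, so the walk has fewer than $n$ arcs. □

If every $g_a$ has the form $t\mapsto\nu(a)t$, the closure depends only on the least and greatest $\nu$-multipliers of walks with at most $n-1$ arcs between each pair of vertices. Matrix powers over $(\min,\times)$ and $(\max,\times)$ then compute it in $O(\log^2n)$ time with $n^3$ processors.

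## 3 Pruned Lower Envelopes

In this section we build small substitutes for the envelopes of [OP99]. We start with costs $c_{\lambda_0}$ and lower $\lambda$ slightly each time we discard walks. The decrease pays for the discarded walks.

Subdivide each arc $a$ by a midpoint, also called $a$. Both halves have cost $c(a)/2$. The first has multiplier $1$ and the second has multiplier $\mu(a)$. A *node* is a vertex or a midpoint. For a walk $P$ between nodes, let $w(P)$ be its cost under $w$, and put
$$P_\lambda(x)=c(P)+\lambda w(P)+\mu(P)x .$$
This is increasing in $x$ and nondecreasing in $\lambda$.

Give a midpoint the weight $\omega(a)=w(a)/2$ and a vertex the weight $0$. The *load* of a visit to a node is the node's weight times the multiplier of the walk up to that visit. A walk is *falling* if its first visit has maximum load, and *rising* if its last visit does. Empty walks are both. Directly from the definition:

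- two falling walks concatenate to a falling walk;
- two rising walks concatenate to a rising walk;
- a falling walk followed by a rising walk is falling or rising.

Each half-arc contributes to $w(P)$ the load of the visit to its midpoint. So a nonempty walk from $p$ to $q$ with at most $L$ half-arcs satisfies
$$\omega(p)\le w(P)\le L\omega(p)\ \text{ if falling},\qquad \omega(q)\le \frac{w(P)}{\mu(P)}\le L\omega(q)\ \text{ if rising}.\tag{1}$$

### 3.1 Lower Envelope Operations

**Lemma 3** *Let $0<\delta\le\lambda\le1$. Let $\mathcal P$ be a set of walks from $p$ to $q$, all falling or all rising, with at most $L$ half-arcs each. There is a subset $\mathrm{prune}_\lambda(\mathcal P)$ of size $O(\log(2L)/\delta)$ with this property: for every $P\in\mathcal P$ and every real $x$, some $S$ in the subset has $S_{\lambda-\delta}(x)\le P_\lambda(x)$.*

**Proof:** We divide the walks into classes. From each class we keep one walk of least multiplier and one of greatest multiplier. The walks with $w(P)=0$ form one class. They have cost zero, so the claim holds for them.

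Suppose the walks are falling. Classify the remaining ones by the integers
$$j=\Big\lfloor\lg\frac{w(P)}{\omega(p)}\Big\rfloor,\qquad i=\Big\lfloor\frac{c_{\lambda-\delta}(P)}{\delta\,2^j\omega(p)}\Big\rfloor .$$
By (1), $0\le j\le\lg L$. Since $|c_{\lambda-\delta}(P)|\le2w(P)$, we have $|i|\le4/\delta+1$. Every $S$ in the class of $P$ satisfies
$$c_{\lambda-\delta}(S)\le c_{\lambda-\delta}(P)+\delta w(P)=c_\lambda(P).$$
One of the two kept walks also satisfies $\mu(S)x\le\mu(P)x$.

For rising walks, classify in the same way using $w(P)/\mu(P)$, $c_{\lambda-\delta}(P)/\mu(P)$, and $\omega(q)$. Put $t=c_\lambda(P)/\mu(P)+x$. Every $S$ in the class of $P$ satisfies $S_{\lambda-\delta}(x)\le\mu(S)t$. One of the kept walks has $\mu(S)t\le\mu(P)t=P_\lambda(x)$. □

Fix $K$ and $\lambda_0\in(0,1]$, and put $\delta=\lambda_0/(2K)$ and $\lambda_k=\lambda_0-2k\delta$. Algorithm 1 maintains sets $\mathcal R^k(u,p)$ of rising walks and $\mathcal F^k(p,v)$ of falling walks, for vertices $u,v$ and nodes $p$. A product of sets denotes all concatenations of their members.

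**Algorithm 1** Pruned Matrix Squaring

> // Initialization
>
> $\mathcal R^0(u,u)$ and $\mathcal F^0(u,u)$ hold the empty walk. For $a=(u,v)$, $\mathcal R^0(u,a)$ holds its first half and $\mathcal F^0(a,v)$ its second half. All other sets are empty.
>
> // Recurrences
>
> **for** $k=0,\dots,K-1$, in parallel over all indices, **do**
>
> 1. Split $\bigcup_{z\in V}\mathcal F^k(p,z)\mathcal R^k(z,q)$ into rising and falling walks. Apply $\mathrm{prune}_{\lambda_k}$ to each part, obtaining $\mathcal X^{\uparrow}(p,q)$ and $\mathcal X^{\downarrow}(p,q)$.
> 2. $\mathcal R^{k+1}(u,q)\leftarrow\mathrm{prune}_{\lambda_k-\delta}\big(\mathcal R^k(u,q)\cup\bigcup_p\mathcal R^k(u,p)\mathcal X^{\uparrow}(p,q)\big)$.
> 3. $\mathcal F^{k+1}(p,v)\leftarrow\mathrm{prune}_{\lambda_k-\delta}\big(\mathcal F^k(p,v)\cup\bigcup_q\mathcal X^{\downarrow}(p,q)\mathcal F^k(q,v)\big)$.

The *level-$k$ walks* from $u$ to $v$ are the members of $\bigcup_p\mathcal R^k(u,p)\mathcal F^k(p,v)$. They are walks of $G$. Let $\pi^k_{u,v}(x)$ be the minimum of $P_{\lambda_k}(x)$ over them, or $\infty$ if there are none.

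**Theorem 4** *For all vertices $u,z,v$ and all $k<K$, we have $\pi^{k+1}_{u,v}\le\pi^k_{u,z}\circ\pi^k_{z,v}$. If $K=O(\log n)$ and $\lambda_0\ge n^{-O(1)}$, Algorithm 1 takes $O(\log^2n)$ time with $O(m^2n\log^4n/\lambda_0^2)$ processors.*

**Proof:** At a given $x$, a finite right side equals $(RFR'F')_{\lambda_k}(x)$ for some stored walks $R,F,R',F'$. Suppose $FR'$ is placed among the rising walks. Lemma 3 and monotonicity give $X\in\mathcal X^\uparrow$ with
$$(RXF')_{\lambda_k-\delta}(x)\le(RFR'F')_{\lambda_k}(x).$$
The walks $RX$ and $F'$ are candidates in steps 2 and 3. Applying Lemma 3 to each gives a level-$(k+1)$ walk whose value at $\lambda_{k+1}$ is no larger. If $FR'$ is placed among the falling walks, use $R$ and $XF'$ instead.

A walk stored at level $k$ has at most $3^k$ half-arcs. Each set therefore has size $s=O(K^2/\lambda_0)$, and an iteration forms $O(m^2ns^2)$ candidates. We represent a walk by $c(P)$, $w(P)$, $\mu(P)$, and pointers to its constituents. A concatenation then takes constant time, as does comparing its two end loads. Binary search finds its class. Sorting [Col88] and taking minima and maxima within classes take $O(\log n)$ time per iteration. □

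Define monotone operators on $\mathbf R^V$ by
$$(T_ky)_u=\min_v\pi^k_{u,v}(y_v),\qquad (B_dy)_u=\min\Big(y_u,\ \min_{a=(u,v)}\big(d(a)+\mu(a)y_v\big)\Big).$$
Each can be evaluated in $O(\log n)$ time. With $d=c_{\lambda_0}$ we have $T_0=B_d$, so Theorem 4 gives
$$T_{k+1}y\le T_kT_ky,\qquad T_ky\le B_d^{2^k}y\le y.\tag{2}$$
Since $\lambda_k\ge0$, on a solvable instance $y\ge x(c)$ implies $T_ky\ge x(c)$.

## 4 Parallel Generalized Shortest Path Algorithms

In this section we first obtain a policy and a dual vector of modest accuracy. We then refine them until the policy is exactly optimal for nearby costs. The instance is assumed solvable until Section 4.3. Put $k_0=\lceil\lg n\rceil$.

### 4.1 Coarse Solutions

**Lemma 5** *If $K\ge k_0$, the output of Algorithm 1 yields a policy $\tau$ with $x^\tau(c)\le x(c_{\lambda_0})$, within the bounds of Theorem 4.*

**Proof:** Write $x=x(c)$ and $\bar x=x(c_{\lambda_0})$. By Theorem 4, $\pi^{k_0}_{u,v}\le P_{\lambda_0}$ for every walk $P$ from $u$ to $v$ with at most $n$ arcs.

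For each $v$, let $\beta_v$ be the least value of $c(C)/(1-\mu(C))$ over lossy closed level-$k_0$ walks at $v$. Suppose $v$ lies on a cycle $C^*$ of an optimal policy for $c_{\lambda_0}$, and let $t>\bar x_v$. Then $C^*_{\lambda_0}(t)<t$, so some closed level-$k_0$ walk has $C_0(t)<t$. But $C_0(x_v)\ge x_v$ and $x_v<t$. Hence $C$ is lossy and its fixed point is below $t$. This proves $\beta_v\le\bar x_v$.

For each source $s$, choose $v$ and a level-$k_0$ walk $P$ from $s$ to $v$ minimizing $c(P)+\mu(P)\beta_v$. By the preceding paragraphs, this minimum is at most $\bar x_s$. The walk $P$, followed by endless repetition of the closed walk attaining $\beta_v$, has exactly this cost.

These $n$ walks may repeat vertices and disagree with each other. They have $O(n3^{k_0})=O(n^3)$ positions in total, counting one period of each, and we list them by following pointers. Label each position with two costs of the remaining infinite walk: its cost under $c$, and its cost when every arc costs $1$. Prefix computations give all labels in $O(\log n)$ time.

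At each vertex $u$, take the lexicographically least label $(y_u,h_u)$, and let $\tau(u)$ be the arc leaving that position. Then $x\le y\le\bar x$ and $h>0$. For $a=\tau(u)$, either $y_u>c(a)+\mu(a)y_v$, or equality holds and $h_u\ge1+\mu(a)h_v$.

Consider a selected cycle $C$ through $u$. If equality holds on all its arcs, then $h_u>\mu(C)h_u$. Otherwise $y_u-x_u>\mu(C)(y_u-x_u)$. In both cases $C$ is lossy. So $\tau$ is a policy, and iterating its inequalities gives $x^\tau(c)\le y$. □

A dual vector is harder to obtain, because a cheap arc tolerates little error at its ends. Two kinds of arcs cause no trouble. If the future cost is known to within the arc's tolerance, we can treat it as a constant. If the future cost dwarfs the arc's own cost, we can absorb that cost into the multiplier. The following function detects when every arc is of one kind or the other.

For $0<\eta<1$, put $M=48n/\eta$ and let $[t]$ denote $t$ clipped to $[-2M,2M]$. Define
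$$\Phi(y)=\sum_{v}\operatorname{sgn}(y_v)+\sum_{a:\,w(a)>0}\Big[\frac{\mu(a)y_v}{w(a)}\Big].$$
Every term is nondecreasing in $y$. The values of $\Phi$ lie in an interval of length $D=2n+4mM$.

**Lemma 6** *Let $d=c_\lambda$ with $0\le\lambda\le1$. Suppose we are given vectors $\ell,b$ with*
$$x(c)\le b\le x(d),\qquad \ell\le B_d^nb,\qquad \Phi(b)-\Phi(\ell)\le\eta .$$
*In $O(\log^2n)$ time with $n^3$ processors we can compute*

1. *a $c_{\lambda+2\eta}$-feasible vector $z$ with $x(c)\le z\le b$, and*
2. *for each $u$ with $z_u<b_u$, an arc $a=\rho(u)$ with $z_u\ge d(a)+\mu(a)z_v$, such that every cycle of these arcs contains an arc with $w(a)>0$.*

**Proof:** Since $\ell\le b$, each term of $\Phi$ increases by at most $\eta$ from $\ell$ to $b$. In particular, $\ell_v$ and $b_v$ have the same sign.

Call an arc *settled* if $w(a)>0$ and $\mu(a)(b_v-\ell_v)\le\eta w(a)$. Call it *light* otherwise. A light arc satisfies
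$$w(a)\le\mu(a)|t|/M\qquad\text{for all }t\in[\ell_v,b_v].\tag{3}$$
Indeed, an interval longer than $\eta$ that meets $(-M,M)$ is still longer than $\eta$ after clipping.

Let $\beta_u$ be the minimum of $b_u$ and of $d(a)+\mu(a)b_v$ over settled arcs leaving $u$. We compare three closures of $\beta$, all taken over the light arcs.

*The first closure*, $h$, uses the functions $d(a)+\mu(a)t$. It serves only in the analysis. We have $x(c)\le\beta\le x(d)$, and both outer vectors are $d$-feasible. So the closed-walk inequality of Lemma 2 holds at $x_v(c)$ and at $x_v(d)$, and by linearity between them. Hence $h\ge x(c)$, and $h$ satisfies the $d$-constraints of the light arcs. Induction also gives $B_d^{i+1}b\le h^i$. Thus $\ell\le h^i\le b$ for all $i\le n-1$.

*The second closure*, $p$, uses the functions $\mu(a)t$. Write $s\approx_\kappa t$ if $s=e^\alpha t$ for some $|\alpha|\le\kappa$. This relation is preserved by positive scaling and by minima, and errors add when it is chained. By (3) and $|d|\le2w$,
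$$d(a)+\mu(a)h^i_v\approx_{4/M}\mu(a)h^i_v .$$
Induction gives $p\approx_{4n/M}h$.

*The third closure*, $z$, uses the functions $\nu(a)t$, where $\nu(a)=\mu(a)$ if $w(a)=0$ and otherwise
$$\nu(a)=\mu(a)+\frac{d(a)+\eta w(a)}{p_v}.$$
In the latter case, (3) gives $p_v\neq0$ and $|d(a)+\eta w(a)|\le3w(a)\le4\mu(a)|p_v|/M$. So $\nu(a)\approx_{8/M}\mu(a)$, and induction gives $z\approx_{8n/M}p$. For $t\in\{h_v,z_v\}$, it follows that $|t/p_v-1|\le16n/M=\eta/3$ on these arcs. Therefore every light arc satisfies
$$d(a)+\mu(a)t\ \le\ \nu(a)t\ \le\ d(a)+2\eta w(a)+\mu(a)t\qquad(t\in\{h_v,z_v\}).\tag{4}$$

Taking $t=h_v$ gives $h_u\le\nu(a)h_v$. A closed walk at $v$ thus has $\nu(C)h_v\ge h_v$. The same inequality holds throughout $[h_v,\beta_v]$, where the sign is constant. By Lemma 2, $z\ge h$ and $z_u\le\nu(a)z_v$ on light arcs. Now (4) gives the required constraint on each light arc. On a settled arc, $z\ge h\ge\ell$ gives
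$$z_u\le d(a)+\mu(a)b_v\le d(a)+\eta w(a)+\mu(a)z_v .$$
This proves part 1.

If $z_u=\beta_u<b_u$, let $\rho(u)$ be a settled arc attaining $\beta_u$. If $z_u<\beta_u$, take a walk attaining $z_u$ in the third closure. All its arcs satisfy $z_u=\nu(a)z_v$, and it ends at a vertex where $z=\beta$. Among walks with these two properties choose one with fewest arcs, by matrix squaring, and let $\rho(u)$ be its first arc. Arcs of this second kind form no cycle. The inequality in part 2 follows from $z\le b$ for the first kind and from (4) for the second. □

**Lemma 7** *Let $n^{-O(1)}\le\theta\le1$. In $O(\log^2n)$ time with $O(m^2n\log^4n/\theta^2)$ processors, we can compute a policy $\tau$ with $x^\tau(c)\le x(c_\theta)$ and a $c_\theta$-feasible vector $z\ge x(c)$.*

**Proof:** Run Algorithm 1 with $\lambda_0=\theta/2$ and $K=k_0+\lceil\lg(D/\eta)\rceil$, where $\eta=\theta/4$. Take $\tau$ from Lemma 5, and set $b=x^\tau(c)$ and $\ell=T_Kb$. For $k=K,K-1,\dots,k_0$ we maintain
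$$x(c)\le\ell\le T_kb\le b\le x(c_{\lambda_0}).$$
To pass from $k$ to $k-1$, compute $y=T_{k-1}b$. By (2), $\ell\le T_{k-1}y\le y\le b$. So both $(\ell,y)$ and $(y,b)$ satisfy the invariant for $k-1$. Keep the pair across which $\Phi$ increases less.

Each step at least halves $\Phi(b)-\Phi(\ell)$. At $k=k_0$ this difference is at most $\eta$, and (2) gives $\ell\le B^n_db$ for $d=c_{\lambda_0}$. Lemma 6 now supplies $z$. □

### 4.2 Refinement

For $0\le\alpha\le\alpha'$, call $y$ an *$[\alpha,\alpha']$-potential* if $y\ge x(c_\alpha)$ and $y$ is $c_{\alpha'}$-feasible. Then $x(c_\alpha)\le y\le x(c_{\alpha'})$. Enlarging the interval preserves the property.

**Lemma 8** *Let $y$ be an $[\alpha,\alpha']$-potential, let $0\le\lambda\le\alpha$, and put $\lambda'=\lambda+2\theta(\alpha'-\lambda)$. One use of Lemma 7 yields a $[\lambda,\lambda']$-potential. If $\lambda'\le\alpha$, it also yields a policy $\tau$ with $x^\tau(c_\lambda)\le x(c_{\lambda'})$.*

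**Proof:** Let $r$ and $r'$ be the reduced costs of $c_\lambda$ and $c_{\lambda'}$ with respect to $y$. Since $r\ge-(\alpha'-\lambda)w$, we have $|r|\le r+2(\alpha'-\lambda)w$. Hence
$$r+\theta|r|\le(1+\theta)r+(\lambda'-\lambda)w\le(1+\theta)r'.$$
Apply Lemma 7 to the costs $r$, obtaining $\tau$ and $z$. The vector $z/(1+\theta)$ is $r'$-feasible. It is at least $x(r)$, because $z\ge x(r)$ and $x(r)=x(c_\lambda)-y\le0$. So $y+z/(1+\theta)$ is a $[\lambda,\lambda']$-potential.

If $\lambda'\le\alpha$, then $x(r')\le0$, so $x^\tau(r)\le(1+\theta)x(r')\le x(r')$. Adding $y$ completes the proof. □

We call this operation *refining $y$ at $\lambda$*. Algorithm 2 uses it to search for a value of $\lambda$ near which $\Phi$ is almost constant. Its parameters are $\epsilon\in(0,1]$ and an integer $Q\ge2$. It uses $\theta=1/(8Q+4)$, and it defines $\Phi$ and $D$ with $\eta=\epsilon/4$.

**Algorithm 2** Certified Algorithm for the ASGSP

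> // Initialization
>
> 1. Apply Lemma 7 to the costs $c_{\epsilon/2}$. Refine the resulting vector repeatedly at $\epsilon/2$ until it is an $[\epsilon/2,3\epsilon/4]$-potential $b$. Set $\lambda\leftarrow\epsilon/4$ and $\Delta\leftarrow\epsilon/4$.
>
> // Search
>
> 2. **repeat** $\lceil\log_Q(D/\eta)\rceil$ times:
>    - Set $\Delta'\leftarrow\Delta/(2Q+1)$.
>    - For $j=0,\dots,Q$ in parallel, refine $b$ at $\lambda+2j\Delta'$ to obtain $y^j$.
>    - Choose $j<Q$ minimizing $\Phi(y^{j+1})-\Phi(y^j)$.
>    - Set $(\ell,b,\lambda,\Delta)\leftarrow(y^j,\ y^{j+1},\ \lambda+(2j+1)\Delta',\ \Delta')$.
>
> // Compute the policy and the perturbed costs.
>
> 3. Refine $b$ at $\lambda$ to obtain a policy $\tau$. Set $b'\leftarrow x^\tau(c_\lambda)$.
> 4. Apply Lemma 6 to $\ell$ and $b'$ with $d=c_{\lambda+\Delta}$, obtaining $z$ and $\rho$.
> 5. Set $\sigma(u)\leftarrow\tau(u)$ if $z_u=b'_u$, and $\sigma(u)\leftarrow\rho(u)$ otherwise. Set $c'(a)\leftarrow\max(c(a),\ z_u-\mu(a)z_v)$.

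**Lemma 9** *Algorithm 2 returns costs $c'$ with $c\le c'\le c_\epsilon$ and a policy $\sigma$ that is optimal for $c'$.*

**Proof:** Since $|c_{\epsilon/2}|\le2w$, the first vector in step 1 is an $[\epsilon/2,\epsilon/2+2\theta]$-potential. Each refinement there multiplies the length of the interval by $2\theta$.

Step 2 maintains the following:

- $\epsilon/4\le\lambda<\lambda+\Delta\le\epsilon/2$;
- $b$ is a $[\lambda+\Delta,\lambda+2\Delta]$-potential;
- $\ell\le x(c_\lambda)$, once $\ell$ is defined.

Indeed, $4\theta\Delta=\Delta'$, so $y^j$ is a $[\lambda+2j\Delta',\lambda+(2j+1)\Delta']$-potential. The update therefore preserves all three statements. It also follows that
$$x(c_\lambda)\le y^0\le y^1\le\dots\le y^Q\le b .$$
The first round thus leaves $\Phi(b)-\Phi(\ell)\le D/Q$, and each later round divides this difference by at least $Q$. At the end it is at most $\eta$.

By Lemma 8, $x(c_\lambda)\le b'\le x(d)\le b$. Since $x(c_\lambda)$ is $d$-feasible, $B_d^nb'\ge x(c_\lambda)\ge\ell$. So Lemma 6 applies, and $z$ is $c_\epsilon$-feasible. Hence $c\le c'\le c_\epsilon$, and $z$ is $c'$-feasible.

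Every arc selected by $\sigma$ satisfies
$$z_u\ge c_\lambda(a)+\mu(a)z_v.\tag{5}$$
For arcs taken from $\rho$ this follows from Lemma 6. For arcs taken from $\tau$ it follows from $z_u=b'_u$ and $z_v\le b'_v$.

It remains to check that the selected cycles are lossy. By (5), the nonnegative vector $g=z-x(c)$ satisfies $g_u\ge\lambda w(a)+\mu(a)g_v$ on selected arcs. So a selected cycle containing an arc with $w(a)>0$ is lossy.

Now consider a selected cycle on which $w=0$. By Lemma 6, it has a vertex where $z=b'$. If it also had a vertex where $z<b'$, it would contain an arc with $z_u=b'_u=\mu(a)b'_v>\mu(a)z_v$. That contradicts the feasibility of $z$. So it is a cycle of $\tau$, and it is lossy.

Thus $\sigma$ is a policy. By (5), $z_u=c'(a)+\mu(a)z_v$ on its arcs. Its value under $c'$ is therefore the feasible vector $z$, so it is optimal. □

### 4.3 Running Times

**Theorem 10** *Fix $\gamma\in(0,1]$. Given any instance and any $\epsilon\in(0,1]$, a deterministic CREW PRAM with $O(m^2n^{1+\gamma})$ processors does one of the following in $O(\log n\log(n/\epsilon))$ time:*

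- *it returns costs $c'$ with $c\le c'\le c+\epsilon|c|$ and a policy that is optimal for $c'$ from every source; or*
- *it reports, correctly, that the instance is not solvable.*

**Proof:** Take $Q=\lceil n^{\gamma/4}\rceil$. Steps 1 and 2 of Algorithm 2 have $O(\log(n/\epsilon)/\log n)$ rounds, and each round takes $O(\log^2n)$ time. Steps 3 to 5 take $O(\log^2n)$ time. At most $Q+1$ copies of Lemma 7 run at once. They need $O(m^2nQ^3\log^4n)=O(m^2n^{1+\gamma})$ processors.

On an arbitrary input, stop the computation if an operation is undefined or the resource bounds are exceeded. Then test that $\sigma$ is a policy, that $c\le c'\le c_\epsilon$, and that $x^\sigma(c')$ is $c'$-feasible. By Lemma 9, a failure shows that the instance is not solvable. □

**Corollary 11** *On a solvable instance, the returned policy satisfies $x(c)\le x^\sigma(c)\le x(c+\epsilon|c|)$. If $c\ge0$, it is a $(1+\epsilon)$-approximation for every source.*

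**Proof:** We have $x^\sigma(c)\le x^\sigma(c')=x(c')\le x(c_\epsilon)$. If $c\ge0$, the last vector is $(1+\epsilon)x(c)$. □

Unit-cost arithmetic need not conceal long numbers. On rational data, one use of Lemma 6 or 7 increases bit lengths at most polynomially. To keep this growth from compounding, halve $\theta$, so that each potential $y$ is obtained for the first half of its interval. Round $y$ up to a multiple of the largest power of two not exceeding that half's length times the least nonzero $w(a)$. Then take the closure over the zero-cost arcs. Lemma 2 applies because rounding carries no coordinate past zero. The result lies between $y$ and its rounding, so it is a potential for the whole interval. On a solvable instance it also lies between $x(c)$ and $x(c+w)$. All bit lengths therefore stay polynomial in the input length and $\log(1/\epsilon)$.

## 5 Exact Solutions

In this section we show that the perturbation can usually be removed. Call an instance *$\epsilon$-stable* if every policy that is optimal for some $c'$ with $c\le c'\le c_\epsilon$ is also optimal for $c$. For an unsolvable instance, this means that no such $c'$ is solvable. There are finitely many policies, and each is optimal on a closed set of costs. So every instance is $\epsilon$-stable for some $\epsilon>0$.

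**Corollary 12** *There is a deterministic algorithm with $O(m^2n^{1+\gamma})$ processors that solves every instance exactly or reports that it is unsolvable. On an $\epsilon$-stable instance it takes $O(\log n\log(n/\epsilon))$ time, without being told $\epsilon$.*

**Proof:** Apply Theorem 10 with accuracies $n^{-1},n^{-2},n^{-4},\dots$. Stop when it reports unsolvability or when $x^\sigma(c)$ is $c$-feasible. The running times grow geometrically. □

A *$\phi$-random instance* is obtained as follows. An adversary fixes $G$ and arbitrary magnitudes $\bar w(a)\ge0$ and $\bar\mu(a)>0$. Then
$$c(a)=\xi_a\bar w(a),\qquad\mu(a)=\zeta_a\bar\mu(a),$$
where the $\xi_a\in[-1,1]$ and $\zeta_a\in[1/2,1]$ are independent. Their densities are chosen by the adversary and are at most $\phi$, where $\phi\ge2$. For example, we may multiply each number of any instance by an independent uniform factor from $[1-1/\phi,1]$.

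When the instance is solvable, let $\sigma$ be the first optimal policy in some fixed order. Put $x=x(c)$ and $W=x^\sigma(\bar w)$. We first show that positive and negative costs rarely cancel.

**Lemma 13** *Let $0<\eta\le1$. The probability that the instance is solvable and some vertex has $W_u>6n|x_u|/\eta^2$ is $O(m^3\log m\cdot\phi\eta)$.*

**Proof:** Condition on the multipliers. For a fixed vertex $u$ and a fixed $U>0$, we claim that
$$\Pr\big[\text{solvable},\ W_u\ge U,\ |x_u|\le\eta U\big]\le2m\phi\eta.\tag{6}$$
Let $f$ be the flow of $\sigma$ from $u$, so that $W_u=\sum_af(a)\bar w(a)$. Fix every variable except $\xi_a$. On the interval where the instance is solvable, $x_u$ is a nondecreasing piecewise-linear function of $\xi_a$. Its derivative is $f(a)\bar w(a)$ almost everywhere. The integral of this derivative over $\{|x_u|\le\eta U\}$ is at most $2\eta U$. Multiplying by $\phi$, summing over $a$, and applying Markov's inequality gives (6).

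Next let $\Lambda$ consist of the powers $2^j$ such that $2^j\le1/(1-\mu(C))<2^{j+1}$ for some lossy simple cycle $C$. We bound $|\Lambda|$ by Goemans's argument. For $j\ge1$, such a cycle has $2^{-j-1}<-\ln\mu(C)\le2^{1-j}$. Taking every third member of $\Lambda$ gives $k\ge(|\Lambda|-1)/3$ positive numbers $-\ln\mu(C)$, each less than half its predecessor. Their $2^k$ subset sums are distinct. Each sum is a combination of the $m$ numbers $-\ln\mu(a)$ with coefficients in $\{0,\dots,k\}$. Hence $2^k\le(k+1)^m$, and $|\Lambda|=O(m\log m)$.

Apply (6) to the tail $u$ of each arc $a$ with $\bar w(a)>0$, for every $U$ with $U/\bar w(a)\in\Lambda\cup\{1,2n/\eta\}$. The total probability of these events is within the stated bound. Assume that the instance is solvable and none of them occurs. Call $u$ *safe* if $W_u\le2n|x_u|/\eta^2$.

First, $u$ is safe if $a=\sigma(u)$ has $\bar w(a)>|x_u|/(2n)$. The choice $U=\bar w(a)$ gives $|x_u|>\eta\bar w(a)$, and the choice $U=2n\bar w(a)/\eta$ gives $W_u<2n\bar w(a)/\eta$.

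Second, every cycle $C$ of $\sigma$ has a safe vertex. Traverse $C$ once, and choose the arc $a$ contributing most to its cost under $\bar w$. Since $C$ is lossy, $a$ still contributes most when the traversal starts at its tail $u$. So
$$\frac{\bar w(a)}{1-\mu(C)}\le W_u\le\frac{n\bar w(a)}{1-\mu(C)} .$$
If $\bar w(a)=0$, then $W_u=0$. Otherwise $U\le W_u\le2nU$ for some $U\in\bar w(a)\Lambda$, and so $|x_u|>\eta W_u/(2n)$. Either way $u$ is safe.

Finally, let $u$ be unsafe and $a=\sigma(u)$. Then $\bar w(a)\le|x_u|/(2n)$, so $\mu(a)|x_v|\le(1+1/(2n))|x_u|$. If $W_v\le H|x_v|$ with $H\ge1$, it follows that
$$W_u=\bar w(a)+\mu(a)W_v\le(1+1/n)H|x_u| .$$
Every vertex reaches a safe one in fewer than $n$ steps, and $(1+1/n)^n<3$. □

**Theorem 14** *A $\phi$-random instance fails to be $\epsilon$-stable with probability $O(m^4\phi\epsilon^{1/3})$. Consequently the exact algorithm of Corollary 12 takes expected time $O(\log n\log(n\phi))$ with $O(m^2n^{1+\gamma})$ processors.*

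**Proof:** Put $\eta=(6n\epsilon)^{1/3}$. We may assume $\eta\le1/2$, since otherwise the bound is trivial.

An unsolvable instance is unstable only if $c+\epsilon\bar w$ is solvable. Raise the costs from $c$ to $c+\epsilon\bar w$ one arc at a time. Given all other variables, the step for $a$ creates solvability only if $\xi_a$ lies in a certain interval of length $\epsilon$. So this case has probability at most $m\phi\epsilon$.

For a solvable instance, let $r(a)=c(a)+\mu(a)x_v-x_u\ge0$. We claim that
$$\Pr\big[\text{solvable},\ 0<r(a)\le\eta|x_u|\big]\le8\phi\eta.\tag{7}$$
If $r(a)>0$, deleting $a$ leaves a solvable instance with the same vector $x$. The optimal vector of the instance without $a$ is independent of $\xi_a$ and $\zeta_a$, so we condition on it. The event requires $x_u\ne0$ and
$$|\xi_a\bar w(a)+\zeta_a\bar\mu(a)x_v-x_u|\le\eta|x_u| .$$
This is impossible unless $\bar w(a)$ or $\bar\mu(a)|x_v|$ is at least $|x_u|/4$. Given the other variable, the variable with that coefficient must lie in an interval of length $8\eta$. This proves (7).

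Suppose the instance is solvable and avoids the events of (7) and Lemma 13. Let $\tau$ be optimal for some $c'$ between $c$ and $c_\epsilon$. Then
$$x^\tau(c)\le x(c')\le x^\sigma(c_\epsilon)\le x+\epsilon W .$$
For $a=\tau(u)$ we obtain
$$r(a)\le x^\tau_u(c)-x_u\le\epsilon W_u\le\eta|x_u| ,$$
so $r(a)=0$. Hence $\tau$ has value $x$ and is optimal for $c$. Adding the failure probabilities proves the first statement.

The run with accuracy $n^{-2^i}$ takes $O(2^i\log^2n)$ time. For $i\ge1$, it takes place with probability $O(m^4\phi\,n^{-2^{i-1}/3})$. Summing over $i$ proves the second statement. □

Because the time grows only with $\log(1/\epsilon)$, we can make failure rare enough to pay for exact envelopes. This retains the worst-case guarantee of [OP99].

**Corollary 15** *There is a deterministic algorithm that solves every solvable instance exactly in $O(\log^4n)$ time with $n^{O(\log n)}$ processors. On $\phi$-random instances with $\phi\le2^{\lg^3n}$, its expected work is $O(m^2n^{1+\gamma}\log^4n)$.*

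**Proof:** Apply Theorem 10 with $\epsilon=2^{-9\lceil\lg n\rceil^3}$. If it returns a policy that is not optimal for $c$, run the matrix multiplication algorithm of [OP99], stopping it at its resource bounds. That algorithm solves every solvable instance in $O(\log^4n)$ time with $n^{O(\log n)}$ processors. By Theorem 14, it is invoked with probability $O(m^42^{-2\lg^3n})$, so it adds $O(1)$ to the expected work. □
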